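# Faster Rates for Model-Based SAG: Removing the polynomial loss in $n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MSAG method of Gower, Kunstner and Schmidt sets the step size of SAG from the optimal value instead of the smoothness constant. For $n$ functions and condition number $\kappa$, its known complexity is $O(n^2\kappa\log(1/\varepsilon))$, against $O((n+\kappa)\log(1/\varepsilon))$ for tuned SAG. Its authors asked whether this gap is the price of not knowing the smoothness constant. We show that, up to logarithmic factors, it is not. For MSAG unchanged, we reduce $n^2\kappa$ to $n\kappa$ under the original assumptions, and to $\tilde O(n+\sqrt n\,\kappa)$ for strongly convex components. Dividing the MSAG step by $4n$ gives $O(n\log n+\kappa\log^2n)$ under the original assumptions. The same relaxed step also removes the polynomial loss in $n$ on smooth convex and non-smooth problems. On the latter, we prove that the unrelaxed step cannot do so.

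**Keywords:** Variance reduction, finite sums, Polyak step size, stochastic average gradient, lower bounds.

## 1. Introduction

We study the minimization of an average of $n\ge2$ convex functions $f_i:\mathbb R^d\to\mathbb R$,

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x). \tag{1}$$

We assume that the solution set $X_*$ is nonempty and that the optimal value $f^*$ is known. In the smooth case, $L_{\max}$ is the largest smoothness constant of the $f_i$, and $L_f\le L_{\max}$ is that of $f$. When $f$ has a growth constant $\mu$, we set $\kappa:=L_{\max}/\mu$. Throughout, $\Lambda:=6+\log n$, and $C$ is an absolute constant that may change from line to line.

Gower, Kunstner and Schmidt [3] equipped SAG [14] with a Polyak step size and called the result MSAG. Their Theorem 2 gives a rate $O(n^2L_{\max}/t)$ for smooth convex problems, and a contraction factor $1-\Omega(1/(n^2\kappa))$ under the Polyak–Łojasiewicz (PL) condition. They left open whether the powers of $n$ come from the proof or from not knowing $L_{\max}$. We answer this question.

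### 1.1. Background

Two lines of work are relevant: Polyak step sizes and adaptive variance reduction.

Polyak's step size, including its relaxed form, goes back to [11]. It adapts to smoothness and strong convexity [4], and its worst cases for gradient descent were identified in [5]. Versions with momentum appear in [13, 16]. Oikonomou and Loizou [10] multiply a stochastic Polyak step by one minus the momentum parameter. Our factor $1/(4n)$ is analogous, since SAG forgets at rate $1/n$.

Among adaptive variance reduced methods, AdaSVRG [2] and the Polyak-type AdaSVRPS [6] use $\tilde O(n+1/\varepsilon)$ gradients on a bounded domain. The methods of [9, 12] are accelerated. On smooth convex problems they have a better dependence on $\varepsilon$ than any bound here, but they take the diameter of a bounded domain as input. The MSAG step needs neither a bounded domain nor a tuning parameter. We know of no improvement on [3] for MSAG, and of no earlier Polyak-type method that reaches $\tilde O(n+\kappa)$ using only $f^*$.

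### 1.2. Contributions

Table 1 summarizes the results.

**MSAG unchanged.** Theorem 1 replaces $n^2L_{\max}$ by $nL_f$ in both parts of [3, Theorem 2]. This is tight in terms of $n$ and $L_f$. For strongly convex components, as in $\ell_2$-regularized learning, Theorem 2 gives $\tilde O(n+\sqrt n\,\kappa)$.

**The rate of tuned SAG.** Theorem 3 shows that the MSAG step divided by $4n$ matches tuned SAG up to a factor $\Lambda^2$. On non-smooth problems, it replaces the factor $n$ in the rate $nG/\sqrt t$ of [3, Theorem 1] by $\Lambda$. Proposition 2 shows that without relaxation this factor is at least of order $\sqrt n$.

**Limitations.** The sublinear bounds in Theorem 3 concern the best iterate, or the output of a computable stopping rule, and not the average iterate. Theorem 2 assumes more than the PL condition. We do not know whether its factor $\sqrt n$, or the logarithms, can be removed. Our absolute constants are large and not optimized.

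| Method | $G$-Lipschitz | smooth | smooth, $\mu$-growth |
|---|---|---|---|
| MSAG [3] | $n^2G^2/\varepsilon^2$ | $n^2L_{\max}/\varepsilon$ | $n^2\kappa$ |
| MSAG, Theorem 1 | – | $nL_f/\varepsilon$ | $nL_f/\mu$ |
| MSAG, Theorem 2 | – | – | $n\Lambda+\sqrt n\Lambda^{3/2}\kappa$ |
| Relaxed MSAG, Theorem 3 | $n\Lambda+\Lambda^2G^2/\varepsilon^2$ | $n\Lambda+\Lambda^2L_{\max}/\varepsilon$ | $n\Lambda+\Lambda^2\kappa$ |
| SAG knowing $L_{\max}$ [14] | – | $(n\Delta_0+L_{\max})/\varepsilon$ | $n+\kappa$ |

Table 1: Iterations needed for accuracy $\varepsilon$, up to constants, with $\operatorname{dist}(x_0,X_*)=1$ and $\Delta_0=f(x_0)-f^*$. The last column omits a factor $\log(1/\varepsilon)$, which is $\log(n\kappa/\varepsilon)$ for Theorem 2.

## 2. MSAG and its Relaxation

### 2.1. The Method

If $f_i$ is not differentiable, $\nabla f_i$ denotes a fixed selection of subgradients, and $\nabla f$ is the average of these selections. Let $q_i^k$ be the last iterate at which $f_i$ was evaluated, up to and including iteration $k$. The SAG table defines an affine lower bound on $f$,

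$$\ell_k(x):=\frac1n\sum_{i=1}^n\big(f_i(q_i^k)+\langle\nabla f_i(q_i^k),x-q_i^k\rangle\big),\qquad \bar g_k:=\nabla\ell_k .$$

Storing the slope and intercept of each term lets us update $\ell_k$ in $O(d)$ operations.

> **Algorithm 1: MSAG with relaxation $\omega\in(0,1]$.**
>
> **Input:** $x_0$ and $f^*$. **Init:** $q_i^0=x_0$ for all $i$.
>
> **for** $k=0,1,\dots$ **do**
> 1. If $k\ge1$, sample $i_k$ uniformly and independently. Set $q_{i_k}^k=x_k$ and keep the other entries.
> 2. Set $\delta_k=\ell_k(x_k)-f^*$ and $\eta_k=\omega\,(\delta_k)_+/\|\bar g_k\|^2$, with $\eta_k=0$ if $\bar g_k=0$.
> 3. Set $x_{k+1}=x_k-\eta_k\bar g_k$.

The choice $\omega=1$ is the method analyzed in [3]. (Display (5) there has an extra factor $1/n$, which appears in neither its algorithm nor its proofs.) We call $\omega=1/(4n)$ *relaxed MSAG*.

We write

$$\Delta_k:=f(x_k)-f^*,\qquad R_k:=\operatorname{dist}(x_k,X_*),\qquad D_i(x,y):=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle .$$

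The symbol $\mathbb E_k$ denotes expectation given $i_1,\dots,i_k$. These indices determine $x_{k+1}$.

### 2.2. Why the Steps Become Long

This subsection is motivation only. The analysis in [3] bounds $\|\bar g_k\|$ as if it were the norm of a full gradient, which suggests steps of order $1/(nL_{\max})$.

Now take $\omega=1$ and let $\theta=\langle\nabla f(x),\bar g\rangle/\|\bar g\|^2$. To first order, one iteration changes $\log\Delta$ by $-\theta/n$ on average, and changes $\log\|\bar g\|$ by $(\theta-1)/n$. The terms in $\theta$ cancel. So while the steps are short, the product $\Delta\|\bar g\|$ decays at rate $1/n$, whatever the conditioning. Either the objective converges quickly, or $\|\bar g\|$ shrinks and the steps lengthen.

The obstacle is that $\delta_k$ depends on a single sample and can be very irregular. In Theorem 2 we control it through the distance to the stored iterates. In Theorem 3, relaxation turns $\delta_k$ into a running average.

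## 3. Convergence Theorems

The starting point is an exact form of the monotonicity inequality of [3, Lemma 5]. It keeps a term $e_k$ that is discarded there. All proofs are in the appendices.

**Proposition 1** *For every $k$ we have $0\le\delta_k\le\Delta_k$. For $x_*\in X_*$, let $e_k:=f^*-\ell_k(x_*)=\frac1n\sum_iD_i(x_*,q_i^k)\ge0$. Then*

$$\|x_{k+1}-x_*\|^2=\|x_k-x_*\|^2-\eta_k\big((2-\omega)\delta_k+2e_k\big). \tag{2}$$

We say that $f$ has *$\mu$-growth* if $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X_*)^2$ for all $x$. This is the consequence of the PL condition [7] that is used in [3].

**Theorem 1** *[Smooth objective] Let $\omega=1$, let $f$ be $L_f$-smooth, and let $\bar x_t:=\frac1t\sum_{k=0}^{t-1}x_k$. Then*

$$\mathbb E[f(\bar x_t)-f^*]\le\frac{nL_fR_0^2}{t}.$$

*If $f$ also has $\mu$-growth, then $\mathbb E[R_{k+1}^2]\le\big(1-\frac{\mu}{2nL_f}\big)\mathbb E[R_k^2]$.*

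**Theorem 2** *[Strongly convex components] Let $\omega=1$, and let each $f_i$ be $L_{\max}$-smooth and $\mu$-strongly convex. Then for $t\ge1$,*

$$\mathbb E[R_t^2]\le10\,n\kappa\,\exp\Big(-\frac{t-1}{C(n\Lambda+\sqrt n\,\Lambda^{3/2}\kappa)}\Big)R_0^2 .$$

For relaxed MSAG we treat smooth and non-smooth problems together, in the spirit of inexact oracles [1, 12]. Let $\mathcal B$ be the closed ball of radius $R_0$ around the solution closest to $x_0$. We assume that for all $i$, all $x,y\in\mathcal B$, and all $s\in\partial f_i(x)$ and $s'\in\partial f_i(y)$,

$$\|s-s'\|^2\le2L\big(f_i(x)-f_i(y)-\langle s',x-y\rangle\big)+\sigma^2 . \tag{3}$$

For smooth components, co-coercivity gives (3) with $(L,\sigma)=(L_{\max},0)$. If all subgradients on $\mathcal B$ have norm at most $G$, then (3) holds with $(L,\sigma)=(0,2G)$.

**Theorem 3** *[Relaxed MSAG] Let $\omega=1/(4n)$ and assume (3).*

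*(i) If $\sigma=0$ and $f$ has $\mu$-growth, then*

$$\mathbb E[R_t^2]\le2\exp\Big(-\frac{t}{C(n\Lambda+\Lambda^2L/\mu)}\Big)R_0^2 .$$

*(ii) For every $t\ge1$,*

$$\mathbb E\Big[\min_{k\le t}\Delta_k\Big]\le C\Big(\frac{\Lambda^2LR_0^2}{t}+\frac{\Lambda\sigma R_0}{\sqrt t}+\Delta_0e^{-t/(Cn\Lambda)}\Big).$$

*(iii) Fix $\varepsilon>0$. After each iteration, independently with probability $1/n$, evaluate $f$ at the new iterate and stop if the value is at most $f^*+\varepsilon$. The expected number of component evaluations until stopping is at most*

$$C\Big(n\Lambda+\frac{\Lambda^2LR_0^2}{\varepsilon}+\frac{\Lambda^2\sigma^2R_0^2}{\varepsilon^2}\Big).$$

Our last result shows that Theorem 1 is tight, and that Theorem 3(ii) fails for $\omega=1$.

**Proposition 2** *[Lower bounds] Let $\omega=1$.*

*(i) For $L_f>3\mu$, some problem satisfying all assumptions of Theorem 1 has $\mathbb E[R_t^2]\ge e^{-6(1+t/n)\mu/L_f}R_0^2>0$ for all $t$. For each $t\ge n$, some problem with $L_f$-smooth $f$ has $\mathbb E[f(\bar x_t)-f^*]\ge nL_fR_0^2/(128t)>0$.*

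*(ii) For $n\ge9$ and $t=\lfloor n^2/72\rfloor$, some problem with $G\le3/2$ and $R_0=1$ has $\mathbb E[\min_{k\le t}\Delta_k]\ge1/(18\sqrt n)$.*

The bound in (ii) is of order $\sqrt n\,GR_0/\sqrt t$. On the same problem and horizon, relaxed MSAG achieves $O(\Lambda/n)$.

## References

[1] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

[2] B. Dubois-Taine, S. Vaswani, R. Babanezhad, M. Schmidt, and S. Lacoste-Julien. SVRG meets AdaGrad: Painless variance reduction. arXiv:2102.09645, 2021.

[3] R. M. Gower, F. Kunstner, and M. Schmidt. Variance reduced model based methods: New rates and adaptive step sizes. *OPT Workshop on Optimization for Machine Learning*, 2023.

[4] E. Hazan and S. Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.

[5] C. He, W. Gao, B. Jiang, M. Udell, and S. Zhang. New results on the Polyak stepsize: Tight convergence analysis and universal function classes. arXiv:2512.06231, 2025.

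[6] X. Jiang and S. U. Stich. Adaptive SGD with Polyak stepsize and line-search: Robust convergence and variance reduction. arXiv:2308.06058, 2023.

[7] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[8] F. Kunstner, R. D'Orazio, V. S. Portella, and A. Taylor. Mirror Polyak and a primal-dual lifting. arXiv:2608.17252, 2026.

[9] Z. Liu, T. D. Nguyen, A. Ene, and H. L. Nguyen. Adaptive accelerated (extra-)gradient methods with variance reduction. arXiv:2201.12302, 2022.

[10] D. Oikonomou and N. Loizou. Stochastic Polyak step-sizes and momentum: Convergence guarantees and practical performance. arXiv:2406.04142, 2024.

[11] B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9(3):14–29, 1969.

[12] A. Rodomanov, X. Jiang, and S. Stich. Universality of AdaGrad stepsizes for stochastic optimization: Inexact oracle, acceleration and variance reduction. arXiv:2406.06398, 2024.

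[13] F. Schaipp, R. Ohana, M. Eickenberg, A. Defazio, and R. M. Gower. MoMo: Momentum models for adaptive learning rates. arXiv:2305.07583, 2023.

[14] M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*, 162:83–112, 2017.

[15] G. Ver Steeg and A. Galstyan. Hamiltonian dynamics with non-Newtonian momentum for rapid sampling. *NeurIPS*, 2021.

[16] X. Wang, M. Johansson, and T. Zhang. Generalized Polyak step size for first order optimization with momentum. arXiv:2305.12939, 2023.

## Appendix A. Auxiliary Lemmas

For $\omega=1$, the statements about $\delta_k$ below restate Propositions 2 and 3 of [3].

**Lemma 1** *For every $k$ we have $\delta_k\ge0$ and $\eta_k\|\bar g_k\|^2=\omega\delta_k$. Define*

$$\alpha_i:=\tfrac1nD_i(x_{k+1},q_i^k)\ge0,\qquad u_i:=\tfrac1n\big(\nabla f_i(x_{k+1})-\nabla f_i(q_i^k)\big).$$

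*Then*

$$\delta_{k+1}=(1-\omega)\delta_k+\alpha_{i_{k+1}},\qquad\bar g_{k+1}=\bar g_k+u_{i_{k+1}}, \tag{4}$$

$$\sum_i\alpha_i=\Delta_{k+1}-(1-\omega)\delta_k,\qquad\sum_iu_i=\nabla f(x_{k+1})-\bar g_k. \tag{5}$$

**Proof** We use induction, starting from $\delta_0=\Delta_0\ge0$. Suppose $\delta_k\ge0$. If $\bar g_k=0$, then $\ell_k$ is a constant lower bound on $f$, so $\delta_k=0$. Hence $\eta_k\|\bar g_k\|^2=\omega\delta_k$ in all cases, and

$$\ell_k(x_{k+1})=f^*+(1-\omega)\delta_k .$$

Refreshing entry $i$ raises the model at $x_{k+1}$ by $\alpha_i$ and changes its slope by $u_i$. This gives (4) and $\delta_{k+1}\ge0$. For (5), note that $\sum_i\alpha_i=f(x_{k+1})-\ell_k(x_{k+1})$, and sum the definition of $u_i$. ■

## Appendix B. Proofs of the Convergence Theorems

### B.1. Proof of Proposition 1

Lemma 1 and $\ell_k\le f$ give $0\le\delta_k\le\Delta_k$. For (2), expand the square and use

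$$\langle\bar g_k,x_k-x_*\rangle=\ell_k(x_k)-\ell_k(x_*)=\delta_k+e_k,\qquad\eta_k^2\|\bar g_k\|^2=\omega\eta_k\delta_k. \qquad\blacksquare$$

From now on, $e_k$ is taken at the projection $x_*$ of $x_k$ onto $X_*$. Then (2) gives

$$R_k^2-R_{k+1}^2\ge\eta_k(\delta_k+2e_k)\ge0. \tag{6}$$

### B.2. Proof of Theorem 1

At the point $z=x_*+\bar g_k/L_f$, smoothness gives

$$\ell_k(x_*)+\frac{\|\bar g_k\|^2}{L_f}=\ell_k(z)\le f(z)\le f^*+\frac{\|\bar g_k\|^2}{2L_f}.$$

Thus $2e_k\ge\|\bar g_k\|^2/L_f$, and (6) yields $R_{k+1}^2\le R_k^2-\delta_k/L_f$. We have $\delta_0=\Delta_0$, and (4) and (5) give $\mathbb E[\delta_k]=\mathbb E[\Delta_k]/n$ for $k\ge1$. Therefore

$$\mathbb E[R_{k+1}^2]\le\mathbb E[R_k^2]-\frac{\mathbb E[\Delta_k]}{nL_f}.$$

Summing over $k<t$ and using convexity gives the first claim. Inserting $\Delta_k\ge\mu R_k^2/2$ gives the second. ■

### B.3. Proof of Theorem 2

Write $L=L_{\max}$ and assume $R_0>0$. Each $q_i^k$ is one of $x_0,\dots,x_k$, so $\|q_i^k-x_*\|\ge R_k$. Strong convexity gives $e_k\ge\mu R_k^2/2$, and (6) becomes

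$$R_{k+1}^2\le e^{-\mu\eta_k}R_k^2. \tag{7}$$

Since $\ell_k(x_{k+1})=f^*$, we also have $e_k=\langle\bar g_k,x_{k+1}-x_*\rangle$. By induction, $R_k>0$ and $\bar g_k\neq0$ for all $k$.

Inequality (7) is useful when the steps are long. We now build a potential that contracts when they are short. A similar dichotomy, with the function value as potential, is used for a deterministic method in [8, Theorem 7]. Let $\beta=1/400$ and $K=500\sqrt{n\Lambda}$, and define

$$P_k:=\Big(\sum_i\|x_{k+1}-q_i^k\|^\Lambda\Big)^{1/\Lambda},\qquad W_k:=P_k^6+\beta\Big(\frac{n\Delta_{k+1}\|\bar g_k\|}{L^2}\Big)^2 .$$

By (5) and smoothness,

$$0<\tfrac\mu2R_{k+1}^2\le\Delta_{k+1}=\tfrac1n\sum_iD_i(x_{k+1},q_i^k)\le\tfrac L2P_k^2. \tag{8}$$

**Lemma 2** *For every $k\ge0$,*

$$\mathbb E_k\big[W_{k+1}\,e^{-29KL\eta_{k+1}/n}\big]\le\Big(1-\frac2{n\Lambda}\Big)W_k .$$

**Proof** The algorithm and the claim are invariant under rescaling $x$ and $f$, so we may assume $L=P_k=1$. With $i=i_{k+1}$, put

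$$\Delta=\Delta_{k+1},\quad h=\nabla f(x_{k+1}),\quad v=n\bar g_k,\quad a=n\alpha_i,\quad w=nu_i,\quad v^+=v+w,\quad\tau=\eta_{k+1}/n .$$

Lemma 1 gives

$$\tau\|v^+\|^2=a,\qquad x_{k+2}=x_{k+1}-\tau v^+,\qquad\mathbb E_k[a]=\Delta,\qquad\mathbb E_k[w]=h-v/n .$$

Smoothness and co-coercivity give $\|w\|^2\le2a\le1$ and $\|h\|^2\le2\Delta\le1$.

*Step 1: the product term.* By smoothness, $0\le\Delta_{k+2}\le\Delta+b$, where $b=-\tau\langle h,v^+\rangle+\tau a/2$. We have

$$2\Delta b\|v^+\|^2=-2\Delta a\langle h,v^+\rangle+\Delta a^2,\qquad b^2\|v^+\|^2\le2a^2\|h\|^2+\frac{\tau a^3}2\le4\Delta a^2+\frac\tau{16}.$$

Hence

$$\Delta_{k+2}^2\|v^+\|^2\le Q+\frac\tau{16},\qquad Q:=\Delta^2\|v^+\|^2-2\Delta a\langle h,v^+\rangle+5\Delta a^2. \tag{9}$$

Young's inequality gives $2\Delta a|\langle h,v^+\rangle|\le\frac12\Delta^2\|v^+\|^2+4\Delta a^2$, so $Q\ge\frac12\Delta^2\|v^+\|^2$.

In the expectation of $Q$, the two terms $\pm2\Delta^2\langle h,v\rangle$ cancel. Using $\|w\|\le1$, $\|h\|\le1$ and $a\le\frac12$,

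$$\begin{aligned}\mathbb E_k[Q]&=\big(1-\tfrac2n\big)\Delta^2\|v\|^2+\Delta^2\,\mathbb E_k\|w\|^2-2\Delta\,\mathbb E_k[a\langle h,w\rangle]+5\Delta\,\mathbb E_k[a^2]\\&\le\big(1-\tfrac2n\big)\Delta^2\|v\|^2+6\Delta^2 .\end{aligned} \tag{10}$$

*Step 2: the memory term.* Let $P'\le1$ be $P_k$ with the $i$th summand deleted. Then $\mathbb E_k[P'^\Lambda]=1-1/n$. Since $\Lambda\ge6$, concavity gives

$$\mathbb E_k[P'^6]\le(1-1/n)^{6/\Lambda}\le1-\frac6{n\Lambda}.$$

The step has length $\sqrt{\tau a}$, and $n^{1/\Lambda}\le3$. By the Minkowski and Young inequalities,

$$P_{k+1}\le P'+3\sqrt{\tau a}\le B+\tfrac94K\tau,\qquad B:=\frac{1+P'}2+\frac aK\ge\frac12 .$$

It follows that $P_{k+1}^6\le B^6e^{27K\tau}$. Convexity and the mean value theorem, with $K\ge1000$, give $B^6\le\frac12(1+P'^6)+7a/K$. Therefore

$$\mathbb E_k[B^6]\le1-\frac3{n\Lambda}+\frac{7\Delta}K. \tag{11}$$

*Step 3: absorbing the errors.* Since $Q\ge0$ and $\beta\tau/16\le B^6K\tau$, inequality (9) and Step 2 give

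$$W_{k+1}\le(B^6+\beta Q)e^{28K\tau}.$$

Using $e^{-z}\le1-\frac12\min\{z,1\}$ for $z\ge0$, we obtain

$$W_{k+1}e^{-29K\tau}\le B^6+\beta Q-\tfrac12(B^6+\beta Q)\min\{K\tau,1\}.$$

If $K\tau\le1$, the subtracted term is at least $\frac14\beta K\Delta^2\tau\|v^+\|^2=\frac14\beta K\Delta^2a$. Otherwise it is at least $1/128\ge a/64$. Taking expectations and using (10) and (11),

$$\mathbb E_k[W_{k+1}e^{-29K\tau}]\le1-\frac3{n\Lambda}+\beta\big(1-\tfrac2n\big)\Delta^2\|v\|^2+\mathcal E,$$

where

$$\mathcal E:=\frac{7\Delta}K+6\beta\Delta^2-\min\Big\{\frac{\beta K\Delta^3}4,\frac\Delta{64}\Big\}.$$

If the minimum equals $\Delta/64$, then $\mathcal E\le0$, because $\Delta\le\frac12$ and $7/K+3\beta<1/64$. Otherwise, with $z=K\Delta$,

$$K^2\mathcal E=7z+0.015z^2-z^3/1600 .$$

This is negative for $z\ge120$ and at most $1100$ for $0\le z\le120$. In all cases $\mathcal E\le1/(n\Lambda)$. Since $W_k=1+\beta\Delta^2\|v\|^2$, the lemma follows. ■

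We now finish the proof of Theorem 2. By (6), $\|x_1-x_0\|^2=\eta_0\delta_0\le R_0^2$, so $P_0\le3R_0$. Together with $\Delta_1\le LR_0^2/2$ and $\|\bar g_0\|\le LR_0$, this gives $W_0\le730n^2R_0^6$.

Let $m=29K\kappa/n$ and $X=R_t^2/R_0^2$. By (7) and (8),

$$X^m\le\exp\Big(-\frac{29KL}n\sum_{j=1}^{t-1}\eta_j\Big),\qquad X^3\le\frac{\kappa^3W_{t-1}}{R_0^6}.$$

Multiplying these bounds and iterating Lemma 2 yields

$$\mathbb E[X^{m+3}]\le730n^2\kappa^3e^{-2(t-1)/(n\Lambda)} .$$

By Jensen's inequality, $\mathbb E[X]\le10n\kappa\exp\big(-\frac{2(t-1)}{n\Lambda(m+3)}\big)$. Finally, $n\Lambda(m+3)=14500\sqrt n\Lambda^{3/2}\kappa+3n\Lambda$. ■

### B.4. Proof of Theorem 3

Assume $\Delta_0>0$, since otherwise the iterates stay at a solution. By (4), $\delta_k>0$ for all $k$, and hence $\bar g_k\ne0$ and $R_k>0$. By (2), the iterates lie in $\mathcal B$. Their projections onto $X_*$ do too, because projection is nonexpansive.

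All three parts follow from the next lemma. Its potential uses $\log\|\bar g_k\|$ as a kinetic energy, a form that also appears in Hamiltonian sampling [15].

**Lemma 3** *Condition on $i_1,\dots,i_j$ and fix $\varepsilon>0$. Let $T\ge j$ be a bounded stopping time, and let $N$ be the number of $k\in[j,T)$ with $\Delta_{k+1}\le\varepsilon$. Then*

$$\mathbb E_j[T-j]\le C\Big(n\Lambda+\Lambda\,\mathbb E_j[N]+\Lambda^2R_j^2\Big(\frac L\varepsilon+\frac{\sigma^2}{\varepsilon^2}\Big)\Big).$$

**Proof** Let $\zeta=\varepsilon/4$ and $M=L+\sigma^2/(2\zeta)$. Replace $f_i(x)$ by $\zeta^{-1}f_i(\sqrt{\zeta/M}\,x)$. The algorithm commutes with this rescaling, which multiplies squared distances by $M/\zeta=4L/\varepsilon+8\sigma^2/\varepsilon^2$. So we may assume that $\varepsilon=4$ and that (3) holds with $L=1$ and $\sigma^2=2$. Define

$$H_k:=\Delta_k+1,\qquad r_k:=\frac{H_k}{\delta_k}\ge\max\Big\{1,\frac1{\delta_k}\Big\},\qquad p_k:=\frac{R_k^2-R_{k+1}^2}n>0 .$$

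*Step 1: elementary bounds.* At $x_*$, choose subgradients of the $f_i$ that average to zero. Average (3) over $i$ for the pairs $(x_{k+1},q_i^k)$, $(x_*,q_i^k)$, $(x_k,x_*)$ and $(x_k,q_i^k)$. With Jensen's inequality, this gives, in order,

$$n\sum_i\|u_i\|^2\le2H_{k+1},\quad\|\bar g_k\|^2\le2e_k+2,\quad\|\nabla f(x_k)\|^2\le2H_k,\quad\|\bar g_k-\nabla f(x_k)\|^2\le2H_k. \tag{12}$$

In particular $\|\bar g_k\|^2\le8H_k$. By (6), $4n^2p_k\ge\delta_k(\delta_k+2e_k)/\|\bar g_k\|^2$. Combining this with the second bound in (12),

$$\frac{\delta_k^2}{\|\bar g_k\|^2}\le4n^2p_k,\qquad\delta_k\le\max\{2,\,4n^2p_k\}. \tag{13}$$

If $p_k\le1$, then (13) gives $\|x_{k+1}-x_k\|\le\frac12$. For $\{l,l'\}=\{k,k+1\}$, convexity and (12) then give $H_l\le H_{l'}+\sqrt{H_l/2}\le H_{l'}+H_l/2+1/4$. Thus

$$p_k\le1\quad\Longrightarrow\quad H_k/3\le H_{k+1}\le3H_k. \tag{14}$$

*Step 2: an energy inequality.* Let

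$$\Psi_k:=\log\|\bar g_k\|+4r_k+2\log\delta_k .$$

Put $\delta'=(1-\omega)\delta_k$, $y=\sum_i\alpha_i/\delta'$ and $\rho=1/\delta'$. By (5), $\Delta_{k+1}=(1+y)\delta'$ and $H_{k+1}=(1+y+\rho)\delta'$.

Convexity gives $\eta_k\langle\bar g_k,\nabla f(x_{k+1})\rangle\le H_k-H_{k+1}$, and we have $n\eta_k\|\bar g_k\|^2=\delta_k/4$. Using $\log z\le(z^2-1)/2$ with (4), (5) and (12),

$$\mathbb E_k\log\frac{\|\bar g_{k+1}\|}{\|\bar g_k\|}\le4r_k-\frac{4H_{k+1}}{\delta_k}-\frac1n+\frac{H_{k+1}}{n^2\|\bar g_k\|^2}.$$

Next, since $\delta'+\alpha_i\le(1+y)\delta'$,

$$4\,\mathbb E_k[r_{k+1}]-\frac{4H_{k+1}}{\delta_k}=4(1+y+\rho)\Big(\omega-\frac1n\sum_i\frac{\alpha_i}{\delta'+\alpha_i}\Big)\le\frac{1+\rho-3y}n .$$

Finally, $2\,\mathbb E_k\log(\delta_{k+1}/\delta_k)\le(2y-\frac12)/n$.

Add these three bounds. When $p_k\le1$, (13) and (14) give $H_{k+1}/(n^2\|\bar g_k\|^2)\le12p_kH_k/\delta_k^2\le12r_k^2p_k$. Hence

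$$p_k\le1\quad\Longrightarrow\quad\mathbb E_k[\Psi_{k+1}]-\Psi_k\le\frac{\rho-\frac12-y}n+12r_k^2p_k. \tag{15}$$

*Step 3: a bounded potential.* Let $Z_k:=\Psi_k+p_k+2\Lambda$. By (13), $\delta_k\ge1/r_k$ and $\log(2n)\le\Lambda$,

$$Z_k\ge(4r_k-3\log r_k)+(p_k-\tfrac12\log p_k)+\Lambda\ge r_k+\Lambda .$$

If $p_k\le1$, then $\log\delta_k\le2\Lambda$ and $\log\|\bar g_k\|\le\frac12\log(8r_k\delta_k)\le2r_k+\Lambda$. In that case $Z_k\le7(r_k+\Lambda)$.

Define $F_k:=-\Lambda^2/Z_k\in[-\Lambda,0)$ and $\lambda_k:=\Lambda^2/Z_k^2$. The lower bound on $Z_k$ gives $\lambda_k\le1$, $\lambda_kr_k\le\Lambda$ and $\lambda_kr_k^2\le\Lambda^2$. By concavity of $z\mapsto-\Lambda^2/z$, we have $F_{k+1}-F_k\le\lambda_k(Z_{k+1}-Z_k)$. So (15) yields

$$p_k\le1\quad\Longrightarrow\quad\mathbb E_k[F_{k+1}]-F_k\le\lambda_k\frac{\rho-\frac12-y}n+12\Lambda^2p_k+\mathbb E_k[p_{k+1}]. \tag{16}$$

To handle large $y$ we also use $S_k:=\log(1+\delta_k)$. We have $\log(1-\omega)\ge-1/(3n)$, and $\sum_i\log(1+z_i)\ge\log(1+\sum_iz_i)$ for $z_i\ge0$. Hence, for every value of $p_k$,

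$$\mathbb E_k[S_{k+1}]-S_k\ge-\frac1{3n}+\frac1n\log\Big(1+\frac y{1+\rho}\Big). \tag{17}$$

*Step 4: the drift.* Let $U_k:=2500F_k-S_k$. We claim that

$$\mathbb E_k[U_{k+1}]-U_k\le-\frac1{2n}+\frac{C\Lambda}n\mathbf 1\{\Delta_{k+1}\le4\}+C\Lambda^2\big(p_k+\mathbb E_k[p_{k+1}]\big). \tag{18}$$

Note that $\Delta_{k+1}>4$ means $\rho<(1+y)/4$, which implies $\rho-\frac12-y\le-\frac14$. There are four cases.

- *$p_k>1$.* By (17) and the range of $F_k$, the left side of (18) is at most $2500\Lambda+1/(3n)$. The term $C\Lambda^2p_k$ covers this.
- *$p_k\le1$ and $\Delta_{k+1}\le4$.* Here $\lambda_k\rho\le2\lambda_kr_k\le2\Lambda$. So (16) and (17) give (18), using the indicator term.
- *$p_k\le1$, $\Delta_{k+1}>4$ and $y\ge3$.* Here $y/(1+\rho)\ge4y/(5+y)\ge3/2$. So the right side of (17) is at least $1/(2n)$, while the first term in (16) is negative.
- *$p_k\le1$, $\Delta_{k+1}>4$ and $y<3$.* By (14), $r_k\le3(1+y+\rho)\le15$. Thus $Z_k\le7(15+\Lambda)\le25\Lambda$ and $\lambda_k\ge1/625$. The first term in (16) contributes at most $-1/n$ to (18), and (17) contributes at most $1/(3n)$.

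*Step 5: summation.* By (13), $S_k\le\log(4n^2(1+p_k))\le2\Lambda+p_k$. Hence $-C\Lambda-p_k\le U_k\le0$. On every sample path, $\sum_{k\ge j}p_k\le R_j^2/n$. Summing (18) over $j\le k<T$ by optional stopping gives

$$\frac{\mathbb E_j[T-j]}{2n}\le C\Lambda+\frac{C\Lambda}n\,\mathbb E_j[N]+\frac{C\Lambda^2R_j^2}n .$$

Undoing the rescaling proves the lemma. ■

We now prove Theorem 3. Let $T$ be the first $k\ge j$ with $\Delta_{k+1}\le\varepsilon$. Apply Lemma 3 to truncations of $T$, for which $N=0$. Monotone convergence gives

$$\mathbb E_j[T-j]\le b_j(\varepsilon):=C\big(n\Lambda+\Lambda^2R_j^2(L/\varepsilon+\sigma^2/\varepsilon^2)\big).$$

By Markov's inequality, for any integer $m\ge2b_j(\varepsilon)$,

$$\mathbb P\Big(\min_{j<k\le j+m}\Delta_k\le\varepsilon\ \Big|\ i_1,\dots,i_j\Big)\ge\frac12. \tag{19}$$

*(i)* Take $\varepsilon=\mu R_j^2/4$. Then (19) holds with a deterministic $m\le C(n\Lambda+\Lambda^2L/\mu)$. On the event in (19), growth and monotonicity give $R_{j+m}^2\le R_j^2/2$. Thus $\mathbb E_j[R_{j+m}^2]\le\frac34R_j^2$, and $\mathbb E[R_t^2]\le(3/4)^{\lfloor t/m\rfloor}R_0^2$.

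*(ii)* Since $b_j\le b_0$, we can apply (19) to consecutive blocks of length $\lceil2b_0(\varepsilon)\rceil$. This gives

$$\mathbb P\Big(\min_{k\le t}\Delta_k>\varepsilon\Big)\le2e^{-t/(5b_0(\varepsilon))}\le2\Big(e^{-\frac t{Cn\Lambda}}+e^{-\frac{t\varepsilon}{C\Lambda^2LR_0^2}}+e^{-\frac{t\varepsilon^2}{C\Lambda^2\sigma^2R_0^2}}\Big),$$

where a term with $L=0$ or $\sigma=0$ is omitted. Integrating over $\varepsilon\in(0,\Delta_0)$ proves the claim.

*(iii)* Add the coin that decides whether to test $x_{k+1}$ to the history at time $k$. The coins are independent of the indices, so Lemma 3 still holds. Let $T$ be the iteration at which the rule stops. Each $\varepsilon$-optimal iterate stops the run with probability $1/n$, so $\mathbb E[N]\le n$. Lemma 3 and truncation give $\mathbb E[T]\le Cb_0(\varepsilon)$. Initialization costs $n$ component evaluations, and each iteration costs at most two in expectation. ■

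## Appendix C. Proof of the Lower Bounds

**Proof of Proposition 2(i)** We use a two-dimensional quadratic on which the Polyak step is constant, as in [5]. Let $c=L_f/\mu>3$ and $f(u,v)=\frac12(\mu u^2+L_fv^2)$. Set $f_1=nf$ and $f_i=0$ for $i>1$.

MSAG takes an exact Polyak step on $f$ when $k=0$ or $i_k=1$, and otherwise does not move. So the number $N_k$ of such steps before $x_k$ satisfies $\mathbb E[N_k]\le1+k/n$.

Start from $u_0,v_0>0$ with $u_0^2/v_0^2=c(3c-1)/(c-3)\ge1$. Substitution shows that the Polyak step size equals $2/(L_f+\mu)$. The step maps $(u,v)$ to $(\varrho u,-\varrho v)$, where $\varrho=(c-1)/(c+1)$, and so it preserves the ratio $u^2/v^2$. Hence $R_t^2=\varrho^{2N_t}R_0^2$. Jensen's inequality and $\varrho^2\ge e^{-6/c}$ give the first claim.

For the second claim, choose $\mu$ so that $c=8t/n$. For $k<t$, Bernoulli's inequality gives $\mathbb E[\varrho^{N_k}]\ge1-\frac2c(1+k/n)\ge\frac12$. The first coordinate of $\bar x_t$ therefore has mean at least $u_0/2$. Since $f^*=0$,

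$$\mathbb E[f(\bar x_t)-f^*]\ge\frac{\mu u_0^2}8\ge\frac{\mu R_0^2}{16}=\frac{nL_fR_0^2}{128t}. \qquad\blacksquare$$

**Proof of Proposition 2(ii)** On $\mathbb R^n$, let

$$f_i(x)=|x^{(i)}|+\frac{\|x\|}{2\sqrt n},$$

where $x^{(i)}$ is the $i$th coordinate. Select the subgradient $1$ for the absolute value at zero, and let $x_0$ be the first basis vector. Then $X_*=\{0\}$, $R_0=1$ and $G\le3/2$.

Every $\bar g_k$ has the form $s/n+z/(2\sqrt n)$ with $s\in\{\pm1\}^n$ and $\|z\|\le1$. Hence

$$\frac1{4n}\le\|\bar g_k\|^2\le\frac9{4n}.$$

Each $f_i$ is a norm, so $e_k=0$, and (2) reads $R_{k+1}^2=R_k^2-\delta_k^2/\|\bar g_k\|^2$. The first coordinate of $\bar g_0$ equals $\delta_0$, and its other coordinates equal $1/n$. Thus $R_1^2=(n-1)/(n^2\|\bar g_0\|^2)\ge2/9$.

For a norm we also have $D_i(x,y)\le2f_i(x)$, so $\delta_k\le2f_{i_k}(x_k)/n$ for $k\ge1$. Since $\frac1n\sum_if_i(x)^2\le9\|x\|^2/(4n)$, it follows that

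$$\mathbb E[R_{k+1}^2]\ge(1-36/n^2)\,\mathbb E[R_k^2]\qquad(k\ge1).$$

For $t=\lfloor n^2/72\rfloor$ this gives $\mathbb E[R_t^2]\ge1/9$. Finally, $R_t\le1$ and monotonicity give $\min_{k\le t}\Delta_k\ge R_t/(2\sqrt n)\ge R_t^2/(2\sqrt n)$. Taking expectations proves the claim. ■
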